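Claude

*Autonomous unpublished manuscript*

UDC 519.626.2; 517.977.5

# LOCAL SEARCH FOR A NONCONVEX BOLZA PROBLEM: COERCIVE EXTREMALS AND CONVERGENCE UNDER ANALYTICITY ASSUMPTIONS

A Bolza functional convex in the state is maximized over a state-linear control system. Strekalovsky's local search method is supplemented with tests that perturb the terminal value of the adjoint. For a strongly convex terminal term, the tested iterates accumulate only at admissible processes satisfying the maximum principle with quadratic $L_1$ growth. Suppose also that the data are analytic, the maximized Hamiltonian is piecewise analytic, the tolerances are $O(s^{-\beta})$ with $\beta>2$, and the tests are not too rare. Then the whole sequence of states converges in $W^{1,1}$ at a power rate, with no assumption on the extremals. If the maximized Hamiltonian also has a Lipschitz gradient, neither tests nor strong convexity are needed. Examples show that $\beta=2$ and $C^\infty$ data are both insufficient.

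**Keywords:** nonconvex optimal control, Pontryagin's maximum principle, local search, number of switchings, Łojasiewicz inequality.

**1. Introduction.** Worst-case analysis of controlled systems leads to Optimal Control (OC) problems in which a convex functional of the state is maximized. Many processes in such a problem may satisfy Pontryagin's maximum principle (PMP). One would therefore like to know whether a local search settles on a single process, and what can be said about that process beyond the PMP.

Strekalovsky [1] proposed solving linearized problems successively and proved that the PMP residual tends to zero [1, Theorem 1]; see [2, 3] for later developments. Theorem 2 of [1] asserts that the states converge when the state-dependent terms are strongly convex. Its proof gives only square-summable increments, and the assertion itself is false (Section 6).

The method is an instance of the d.c. algorithm and of the conditional gradient method. For these, the best of the first $s$ residuals is $O(1/s)$ [4]. In finite dimensions the whole sequence converges under a Łojasiewicz inequality [5, 6]. Such inequalities are also known for certain analytic OC problems without control constraints [7, 8]. For convex problems, including bang-bang ones, fast convergence follows if growth of the linearized functional at the solution is assumed [9]. Here we derive both the growth condition and the Łojasiewicz inequality from assumptions on the data.

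Theorem 1 shows that the PMP residual tends to zero uniformly in time. For a strongly convex terminal term, it also shows that additional tests produce admissible limit processes with quadratic growth. Theorem 2, the main result, gives convergence of the whole sequence under the analyticity condition (AN) below and tolerances $O(s^{-\beta})$, $\beta>2$. It applies to the tested method if the terminal term is strongly convex, and to the original method if the maximized Hamiltonian has a Lipschitz gradient. The first case includes bang-bang problems over arbitrary polytopes. No transversality, second-order, rank or genericity condition is imposed.

Several ideas are borrowed. Comparing the solutions of several subproblems in order to strengthen stationarity is done in finite dimensions in [10, 11] and [6, Appendix A]. Switching bounds for continuous piecewise analytic fields are due to Sussmann [12] and Shen [13]; our fields are discontinuous, and the growth condition replaces continuity. Lemma 2 combines a Pólya-type factorization with a vector Rolle argument in the spirit of [14]. The reduction to finite dimensions follows the method of broken extremals [15].

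Section 2 states the problem, and Section 3 introduces the strengthened PMP. The method and Theorem 1 are given in Section 4. Section 5 proves Theorem 2. Section 6 contains the examples, and Section 7 lists the limitations of the results.

**2. Formulation of the problem.** Let $T=[t_0,t_1]$, and let $\mathcal U$ be the set of measurable controls with values in a compact set $U\subset\mathbb R^r$. Denote by $x_u$ the solution of
$$\dot x=A(t)x+B(u(t),t),\qquad x(t_0)=x_0\in\mathbb R^n. \tag{1}$$
We study the problem
$$(\mathcal P):\quad J(u)=\varphi(x_u(t_1))+\int_T\big[g(x_u(t),t)+f(u(t),t)\big]dt\uparrow\max,\qquad u\in\mathcal U. \tag{2}$$
Throughout, $A\in L_\infty$, the functions $B,f,g$ are continuous, and $\varphi$ and $g(\cdot,t)$ are convex and differentiable on $\mathbb R^n$. The gradients $\nabla\varphi$ and $\nabla g$ in $x$ are then jointly continuous [16, Theorem 25.7]. The trajectories are uniformly bounded, so the value $\mathcal V$ of $(\mathcal P)$ is finite. Put $B_u(t)=B(u(t),t)$ and
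$$H(p,v,t)=\langle p,B(v,t)\rangle+f(v,t),\qquad h(p,t)=\max_{v\in U}H(p,v,t). \tag{3}$$
The following conditions are used only where stated.

**(SC)** $\varphi$ is strongly convex with modulus $\mu>0$.

**(LG)** $\nabla_ph$ exists and is Lipschitz in $p$, with a constant $L>0$ independent of $t$.

**(AN)** $A,\varphi,g$ are real analytic near their domains. The first and second $t$-derivatives of $B,f$ are continuous on $U\times T$. The function $h$ is *piecewise analytic*: every point of $\mathbb R^n\times T$ has a neighborhood $O\subset\mathbb R^{n+1}$ with analytic functions $h_1,\dots,h_m$ on it such that $h(p,t)\in\{h_1(p,t),\dots,h_m(p,t)\}$ on $O\cap(\mathbb R^n\times T)$.

For analytic $B,f$, the requirement on $h$ clearly holds if $U$ is finite. It also holds if $U$ is a polytope, $B$ is affine in $u$, and $f$ is of one of three types.

(a) $f$ is convex (for example, affine) in $u$. The maximum in (3) is then attained at a vertex.

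(b) $f$ is quadratic in $u$ with a constant Hessian of any signature. Take a maximizer on a face of least dimension. The Hessian is negative definite along this face, since a null direction would lead to a maximizer on a smaller face. So the maximizer is the unique critical point on the affine hull of the face, and this point is analytic in $(p,t)$.

(c) $\nabla_u^2f$ is negative definite on $U\times T$. The maximizer is unique and continuous, and the implicit function theorem applies on the affine hull of each face. In this case (LG) holds as well.

Below, $C$ denotes varying constants independent of the iteration number.

**3. Linearized problem.** For $u\in\mathcal U$ let $\psi_u$ solve
$$\dot\psi=-A(t)^\top\psi-\nabla g(x_u(t),t),\qquad \psi(t_1)=\nabla\varphi(x_u(t_1)). \tag{4}$$
The problem obtained by linearizing $\varphi$ and $g$ at $x_u$ is solved by maximizing $H(\psi_u(t),\cdot,t)$ pointwise. Define
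$$D_u(v)=\int_T\big[H(\psi_u,u,t)-H(\psi_u,v,t)\big]dt,\qquad W(u)=\int_T\big[h(\psi_u,t)-H(\psi_u,u,t)\big]dt. \tag{5}$$
Thus $W(u)=\max_v(-D_u(v))$, and the PMP reads $W(u)=0$.

Let $d_\varphi(y,x)=\varphi(y)-\varphi(x)-\langle\nabla\varphi(x),y-x\rangle\ge0$, and define $d_g$ likewise. Integration by parts gives
$$J(v)-J(u)=R_u(v)-D_u(v),\qquad R_u(v)=d_\varphi(x_v(t_1),x_u(t_1))+\int_Td_g(x_v,x_u,t)\,dt. \tag{6}$$
If $\Phi(t)$ is the transition matrix of $\dot x=Ax$ from $t$ to $t_1$, then
$$\Delta_u(v):=x_v(t_1)-x_u(t_1)=\int_T\Phi\,(B_v-B_u)\,dt. \tag{7}$$

**Definition.** Let $c>0$ and $\varepsilon\ge0$. A control $u\in\mathcal U$ is *$(c,\varepsilon)$-critical* if
$$D_u(v)\ge c\|B_v-B_u\|_1^2-\varepsilon\qquad\forall v\in\mathcal U. \tag{8}$$
A $(c,0)$-critical control is called a *coercive extremal*.

Inequality (8) implies $W(u)\le\varepsilon$, which is $\varepsilon$-criticality in the sense of [1].

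It suffices to verify growth at the right endpoint. Suppose that $D_u(v)\ge c|\Delta_u(v)|^2-\varepsilon$ for all $v$. Given $v$, let $e(t)$ be the coordinate of $\Phi(B_v-B_u)$ with the largest $L_1$ norm. Let $v^+$ and $v^-$ equal $v$ on $\{e\ge0\}$ and $\{e<0\}$, respectively, and equal $u$ elsewhere. Then
$$D_u(v)=D_u(v^+)+D_u(v^-)\ge c\big(\|e^+\|_1^2+\|e^-\|_1^2\big)-2\varepsilon\ge\tfrac c2\|e\|_1^2-2\varepsilon .$$
With $c_A=(2n^2)^{-1}\exp(-2\|A\|_1)$, we obtain the following.

**Lemma 1.** *If $D_u(v)\ge c|\Delta_u(v)|^2-\varepsilon$ for all $v\in\mathcal U$, then $u$ is $(c_Ac,2\varepsilon)$-critical. In particular, by (6), under (SC) every solution of $(\mathcal P)$ is $(c_A\mu/2,0)$-critical.*

Under (LG) growth is automatic. Indeed,
$$H(p+q,v,t)\le h(p+q,t)\le h(p,t)+\langle\nabla_ph(p,t),q\rangle+\tfrac L2|q|^2 .$$
Taking $q=(B(v,t)-\nabla_ph(p,t))/L$ gives $|B(v,t)-\nabla_ph(p,t)|^2\le2L\,(h(p,t)-H(p,v,t))$. Apply this to $u(t)$ and $v(t)$ with $p=\psi_u(t)$ and integrate:
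$$\|B_v-B_u\|_1^2\le4L(t_1-t_0)\big(D_u(v)+2W(u)\big). \tag{9}$$

**4. A local search method.** Fix $u^0\in\mathcal U$, a number $\kappa>0$, tolerances $\delta_s>0$ with $\sum\delta_s<\infty$, and a set $\mathcal N$ of *test iterations*. We assume (SC) whenever $\mathcal N\ne\emptyset$; the value of $\mu$ need not be known. Let $j_s$ be the least nonnegative integer with $4^{-j_s}\le\delta_s$, and let $e_i$ be the coordinate vectors. Put $E_s=\{0\}$ for $s\notin\mathcal N$, and
$$E_s=\{0\}\cup\{\pm2^{-j}e_i:\ 1\le i\le n,\ 0\le j\le j_s\}\qquad\text{for }s\in\mathcal N .$$
We write $x^s,\psi^s,D_s,R_s,\Delta_s,W_s$ for the objects associated with $u^s$.

*Step 1.* Compute $x^s$ and $\psi^s$ from (1) and (4).

*Step 2.* For each $\eta\in E_s$ find $u^{s,\eta}\in\mathcal U$ such that, almost everywhere on $T$,
$$H\big(\psi^s+\Phi^\top\eta,u^{s,\eta},t\big)+\frac{\delta_s}{t_1-t_0}\ge h\big(\psi^s+\Phi^\top\eta,t\big). \tag{10}$$

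*Step 3.* Choose $\eta_s\in E_s$ maximizing $J(u^{s,\eta})-\kappa|\eta|^2$, and put $u^{s+1}=u^{s,\eta_s}$.

For $\mathcal N=\emptyset$ this is the method of [1].

Integrating (10) and using (7), we get, for all $v\in\mathcal U$,
$$-D_s(u^{s,\eta})+\langle\eta,\Delta_s(u^{s,\eta})\rangle+\delta_s\ge-D_s(v)+\langle\eta,\Delta_s(v)\rangle .$$
By (SC), $\langle\eta,\Delta_s\rangle\le\frac\mu4|\Delta_s|^2+|\eta|^2/\mu\le\frac12R_s+|\eta|^2/\mu$. Hence (6) yields
$$J(u^{s,\eta})-J(u^s)+\delta_s\ge\tfrac12R_s(u^{s,\eta})-|\eta|^2/\mu+\langle\eta,\Delta_s(v)\rangle-D_s(v). \tag{11}$$
For $\eta=0$ the term with $\mu$ is absent and (SC) is not needed.

Put $\gamma_s=J(u^{s+1})-J(u^s)+2\delta_s$. Apply (11) first with $\eta=0$, using Step 3, and then with $\eta=\eta_s$, $v=u^s$. This gives
$$\delta_s+W_s+\kappa|\eta_s|^2\le\gamma_s,\qquad R_s(u^{s+1})\le C\gamma_s. \tag{12}$$
Moreover,
$$\sum_s\gamma_s\le\mathcal V-J(u^0)+2\sum_s\delta_s<\infty, \tag{13}$$
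so $J(u^s)$ converges to a number $J_*$.

If $d_g(y,x,t)=0$, then $y$ minimizes $d_g(\cdot,x,t)$, and so $\nabla g(y,t)=\nabla g(x,t)$. By compactness, for each $\varepsilon>0$ we have $|\nabla g(y,t)-\nabla g(x,t)|\le\varepsilon+C_\varepsilon d_g(y,x,t)$ on bounded sets. The same is true of $\varphi$. Thus (4) and (12) imply $\|\psi^{s+1}-\psi^s\|_\infty\to0$. Since $H$ and $h$ are uniformly Lipschitz in $p$, (10) gives
$$\operatorname*{ess\,sup}_{t\in T}\big[h(\psi^{s+1},t)-H(\psi^{s+1},u^{s+1},t)\big]\le C\big(\delta_s+|\eta_s|+\|\psi^{s+1}-\psi^s\|_\infty\big)\to0. \tag{14}$$

Now let $s\in\mathcal N$. Choose $\Lambda\ge\kappa+1/\mu$ that also bounds the diameter of the reachable set. Step 3 and (11) give
$$D_s(v)+\gamma_s\ge\langle\eta,\Delta_s(v)\rangle-\Lambda|\eta|^2\qquad\forall\eta\in E_s .$$
Let $\rho$ be the largest modulus of a coordinate of $\Delta_s(v)$. If $\rho/(2\Lambda)\ge2^{-j_s}$, take $\eta$ along that coordinate, with the same sign and with $\rho/(4\Lambda)<|\eta|\le\rho/(2\Lambda)$. The right-hand side is then at least $\rho^2/(8\Lambda)$. Otherwise $\rho^2/(8\Lambda)\le\Lambda\delta_s/2\le\Lambda\gamma_s/2$, and we take $\eta=0$. In both cases
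$$D_s(v)\ge\frac{|\Delta_s(v)|^2}{8n\Lambda}-\Big(1+\frac\Lambda2\Big)\gamma_s .$$
By Lemma 1, $u^s$ is $(c,C\gamma_s)$-critical with $c=c_A/(8n\Lambda)$.

This property gives compactness. For any $u,v\in\mathcal U$,
$$D_u(v)=-D_v(u)+\int_T\langle\psi_u-\psi_v,B_u-B_v\rangle dt\le W(v)+\|\psi_u-\psi_v\|_\infty\|B_u-B_v\|_1. \tag{15}$$
From any infinite set of $(c,C\gamma_s)$-critical iterates, the Arzelà–Ascoli theorem selects a subsequence with $\psi^s\to\psi_*$ uniformly. By (8) and (15), $B_{u^s}$ is Cauchy in $L_1$ along it. The function $f(u^s,\cdot)$ is at $L_1$ distance $W_s$ from $h(\psi^s,\cdot)-\langle\psi^s,B_{u^s}\rangle$, so it converges in $L_1$ too. The limit pair belongs to the compact set $(B,f)(U,t)$ almost everywhere. By Filippov's selection lemma it is generated by some $u_*\in\mathcal U$. Therefore $x^s\to x_{u_*}$ in $W^{1,1}$ along the subsequence, $\psi_*=\psi_{u_*}$, and we can pass to the limit in (8). We have proved the following.

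**Theorem 1.** *Let the standing assumptions of Section 2 hold, let $\sum\delta_s<\infty$, and assume (SC) if $\mathcal N\neq\emptyset$.*

(a) *The values $J(u^s)$ converge to some $J_*$, $\sum W_s<\infty$, and the PMP residual tends to zero uniformly in the sense of (14).*

(b) *For $s\in\mathcal N$ the control $u^s$ is $(c,C\gamma_s)$-critical, where $c,C>0$ depend only on $(\mathcal P)$ and $\kappa$. Every infinite subset of $\mathcal N$ contains a subsequence along which $x^s\to x_{u_*}$ in $W^{1,1}$, where $u_*\in\mathcal U$ is a coercive extremal with $J(u_*)=J_*$.*

Thus the inequality $\gamma_s\le\tau$ at a test iteration can serve as a stopping criterion. If all iterations are tested and $\delta_s=(s+1)^{-3}$, then by (13) a $(c,\tau)$-critical control is found after $O(\tau^{-1}\log\tau^{-1})$ linearized problems.

**5. Additional convergence features.** In this section we assume (AN). We first bound the number of switchings of coercive extremals. We then deduce a Łojasiewicz inequality and apply it to the method.

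"Definable" means globally subanalytic. We use the following facts [17]. Restrictions of analytic functions to compact boxes are definable. Definability is preserved by first-order formulas. The fibers of a definable set have a uniformly bounded number of connected components, each of them definable.

The function $h$ is definable on compact boxes. Indeed, remove from a small box the zero sets of those differences $h_i-h_j$ that do not vanish identically. What remains is dense and has finitely many components. By continuity, $h$ equals a single $h_i$ on the closure of each component.

*5.1. An auxiliary differential inequality.* Call a function $\omega\ge0$ *quasi-monotone* on a closed interval if, for one of its endpoints $t^*$, we have $\omega(t')\le2\omega(t)$ whenever $t'$ lies between $t^*$ and $t$. Let $y_0,\dots,y_K$ be Lipschitz functions from a closed interval $I\subset T$ to $\mathbb R^d$ such that, almost everywhere,
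$$|\dot y_k-y_{k+1}|\le M|y_0|\quad(k<K),\qquad|\dot y_K|\le M\sum_{k\le K}|y_k|. \tag{16}$$
We shall split $I$ into boundedly many intervals on which $|y_0|$ is quasi-monotone. We may assume that $I$ is shorter than any prescribed length depending on $K,d,M$.

By (16), $y=(y_0,\dots,y_K)$ solves $\dot y=\mathsf M(t)y$ with a bounded measurable block matrix $\mathsf M$. This matrix has identity blocks on the first superdiagonal and zero blocks above it. The fundamental matrix is close to the identity. It therefore factors as $P_-P_+$, with $P_-$ block lower unitriangular and $P_+$ block upper triangular. Both factors are close to the identity and have bounded derivatives. The function $\hat y=P_-^{-1}y$ solves the linear system with matrix
$$\dot P_+P_+^{-1}=P_-^{-1}\mathsf MP_--P_-^{-1}\dot P_- .$$
The left side is block upper triangular, and the right side agrees with $\mathsf M$ above the block diagonal. Hence
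$$\hat y_0=y_0,\qquad\dot{\hat y}_k=M_k(t)\hat y_k+\hat y_{k+1}\quad(0\le k\le K),\qquad\hat y_{K+1}=0,$$
with bounded matrices $M_k$.

An *$\varepsilon$-cone* is a set $\{y:|y-\langle y,e\rangle e|\le\varepsilon\langle y,e\rangle\}$ with $|e|=1$. Suppose that $\hat y_{k+1}$ stays in such a cone on some closed interval, with $\varepsilon$ small. Let $\dot Y=M_kY$, with $Y$ and $Y^{-1}$ within $\varepsilon$ of the identity. Write $Y^{-1}\hat y_k=\xi e+\zeta$, where $\zeta\perp e$. Its derivative is $Y^{-1}\hat y_{k+1}$, so $|\dot\zeta|\le C\varepsilon\dot\xi$ with an absolute constant $C$. In particular, $\xi$ is nondecreasing.

Let $\bar t$ minimize $|\xi|$, and put $q(t)=\xi(t)e+\zeta(\bar t)$. Since $|\xi(t)-\xi(\bar t)|\le|\xi(t)|$, we get
$$|\hat y_k(t)-q(t)|\le C\varepsilon|q(t)| .$$
On each side of $\bar t$, the norm $|q|$ is monotone and the direction of $q$ moves monotonically within a quarter of a circle. So the interval splits into $O(1/\varepsilon)$ pieces on which $|\hat y_k|$ is quasi-monotone and $\hat y_k$ stays in a $C_0\varepsilon$-cone, with $C_0$ absolute. Starting from $\hat y_{K+1}=0$ with $C_0^{K+1}\varepsilon$ small and descending to $k=0$, we obtain the following.

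**Lemma 2.** *Under (16), the interval $I$ splits into intervals on which $|y_0|$ is quasi-monotone. Their number is bounded in terms of $K,d,M$ and $t_1-t_0$.*

*5.2. Switchings of coercive extremals.* Fix $c>0$ and $r_0>0$. Let $(u,x,\psi)$ satisfy the differential equations in (1) and (4) on a closed interval $I\subset T$, with arbitrary boundary values. Assume that
$$|x|,|\psi|\le r_0,\qquad\int_I\big[H(\psi,u,t)-H(\psi,v,t)\big]dt\ge c\Big(\int_I|B_v-B_u|\,dt\Big)^2\quad\forall v\in\mathcal U. \tag{17}$$
In this subsection, all bounds depend only on the data, $c$ and $r_0$.

Put $G(v,t)=H(\psi(t),v,t)$ and $\bar G(t)=h(\psi(t),t)$. Since $\dot\psi$ is Lipschitz, $\partial_tG$ is continuous and is Lipschitz in $t$ uniformly in $v$. Set
$$b(t)=B_u(t),\qquad\lambda(t)=\partial_tG(u(t),t),\qquad Q(t)=(b(t),\lambda(t)).$$
Insert in (17) a measurable maximizer of $G(\cdot,t)$ for which $B(v,t)$ is farthest from $b(t)$. It follows that, for almost every $t$, $u(t)$ is a maximizer and all maximizers $v$ have $B(v,t)=b(t)$. Where the Lipschitz function $\bar G$ is also differentiable, they all have $\partial_tG(v,t)=\bar G'(t)=\lambda(t)$. We consider $Q$ only at such interior points.

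For two such points $t<t'$,
$$0\le\big[\bar G(t)-G(u(t'),t)\big]+\big[\bar G(t')-G(u(t),t')\big]=(t'-t)\big(\lambda(t')-\lambda(t)\big)+O\big((t'-t)^2\big). \tag{18}$$
Hence $\lambda(t)+Ct$ is nondecreasing. Put $t'=t+\varepsilon$ and integrate in $t$. As $\lambda$ is bounded, the result is $O(\varepsilon^2)$. Both brackets in (18) are nonnegative. Applying (17) to the control equal to $u(t+\varepsilon)$ when $t+\varepsilon\in I$ and to $u(t)$ otherwise, we get $\int|b(t+\varepsilon)-b(t)|dt\le C\varepsilon$. Thus $b$ has bounded variation. After discarding a null set, the limits $Q(t\pm)$ exist at every interior point.

Let $v^-$ be a limit point of $u(t')$ as $t'\uparrow t$. Then $G(v^-,t)=\bar G(t)$ and $(B(v^-,t),\partial_tG(v^-,t))=Q(t-)$. Replace $u$ by $v^-$ on $(t,t+\varepsilon)$, apply (17), divide by $\varepsilon^2$ and let $\varepsilon\to0$. This gives the jump inequality
$$\lambda(t+)-\lambda(t-)\ge2c\,|b(t+)-b(t-)|^2. \tag{19}$$

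We now localize. Write $z=(x,p,t)$, $z(t)=(x(t),\psi(t),t)$ and $P(z)=-A(t)^\top p-\nabla g(x,t)$. To the local branches $h_1,\dots,h_m$ we attach the analytic functions and vector fields
$$b_i=\nabla_ph_i,\qquad\lambda_i=\langle b_i,P\rangle+\partial_th_i,\qquad Q_i=(b_i,\lambda_i),\qquad X_i=(Ax+b_i,\,P,\,1).$$
Let $S$ be a nonempty set of indices, one of which is labeled $1$. Put $\sigma=(b_i-b_1)_{i\in S}$, and let $\mathcal L$ denote differentiation along $X_1$. The ring of analytic germs is Noetherian. Hence, near any point,
$$\mathcal L^{K+1}\sigma=\sum_{k\le K}\mathsf A_k(z)\,\mathcal L^k\sigma \tag{20}$$
for some $K\ge1$ and analytic matrices $\mathsf A_k$.

Cover the compact set $\{|x|,|p|\le r_0,\ t\in T\}$ by the interiors of finitely many closed boxes. Choose them so that the branches and the relations (20), for all $S$, are available on slightly larger boxes. Since $\dot z$ is bounded, $I$ splits into boundedly many pieces on each of which $z(t)$ stays in one box. So we may assume that $z(t)$ stays in one box and that $I$ is shorter than a small constant $\ell_0$. For times up to $\ell_0$, the flows of the $X_i$ starting in this box stay in the larger box and are definable.

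The interiors of the sets $\{h=h_i\}$ have a dense union. At an interior point of $\{h=h_i\}$, every maximizer $v$ satisfies $\nabla_{(p,t)}H(p,v,t)=\nabla h_i(p,t)$. Approximate $(\psi(t),t)$ by such points with a fixed $i$, and take a limit of the maximizers. This shows that
$$Q(t)\in\{Q_i(z(t)):i\in S\}\quad\text{almost everywhere} \tag{21}$$
for $S=\{1,\dots,m\}$.

We claim that any subinterval on which (21) holds for a set $S$ splits into boundedly many pieces, on each of which $z(t)$ is an integral curve of one $X_i$. We use induction on $|S|$. The case $|S|=1$ is trivial.

By (21), $|\dot z-X_1(z)|\le|\sigma(z)|$. Together with (20), this shows that $y_k=(\mathcal L^k\sigma)(z(t))$ satisfy (16). By Lemma 2 we may assume that $|\sigma(z(t))|$ is quasi-monotone, with endpoint $t^*$. Let $\tilde z=(\tilde x,\tilde p,t)$ be the integral curve of $X_1$ through $z(t^*)$.

Fix $t\ne t^*$, and put $\ell=|t-t^*|$ and $\omega=|\sigma(z(t))|$. Between $t^*$ and $t$, Gronwall's inequality gives
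$$|x-\tilde x|\le C\ell\omega,\qquad|\psi-\tilde p|\le C\ell^2\omega,\qquad|\sigma(z)-\sigma(\tilde z)|\le C\ell^2\omega. \tag{22}$$
Here we used that the equation for $p$ is the same for all the fields and that $\sigma$ does not depend on $x$.

For small $\ell_0$, the function $\tilde\sigma=\sigma(\tilde z)$ is thus bounded by $3\omega$ between $t^*$ and $t$, and $|\tilde\sigma(t)|\ge\omega/2$. Put $m_k=\ell^k\max|\tilde\sigma^{(k)}|$, the maximum being taken over this interval. Taylor's formula and the equivalence of norms on polynomials give $m_k\le C(m_0+m_{K+1})$ for $k\le K$. By (20), $m_{K+1}\le C\ell\sum_{k\le K}m_k$. Hence $m_1\le Cm_0$, that is, $|\mathcal L\sigma(\tilde z)|\le C\omega/\ell$.

For $w_i=\lambda_i-\lambda_1$ and $\sigma_i=b_i-b_1$, direct differentiation gives
$$\nabla_xw_i=-\nabla^2g\,\sigma_i,\qquad\nabla_pw_i=\mathcal L\sigma_i-A\sigma_i .$$
Expanding $w_i$ at $\tilde z(t)$ and using (22), we obtain
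$$|w_i(z(t))-w_i(\tilde z(t))|\le C\big(\omega\cdot\ell\omega+(\omega/\ell)\cdot\ell^2\omega+\ell^2\omega^2\big)\le C\ell\omega^2 .$$
For $i,j\in S$ put
$$\Gamma_{ij}=\lambda_j-\lambda_i-2c|b_j-b_i|^2,\qquad\rho(t)=\max_{i,j\in S}\big|(b_i-b_j)(\tilde z(t))\big| .$$
Since $\omega\le C\rho(t)$, for small $\ell_0$ the preceding estimates yield
$$|\Gamma_{ij}(z(t))-\Gamma_{ij}(\tilde z(t))|\le C\ell\omega^2\le c\rho(t)^2/m^2. \tag{23}$$

At time $t$, draw an arrow $i\to j$ if $\Gamma_{ij}(\tilde z(t))\ge-c\rho(t)^2/m^2$. This condition and the condition $\rho(t)=0$ are definable in $(t,z(t^*))$. So, apart from boundedly many points, the interval consists of boundedly many open intervals on which the directed graph is constant and either $\rho\equiv0$ or $\rho>0$. If $\rho\equiv0$, then $\sigma(z)\equiv0$ and $z$ is an integral curve of $X_1$.

Let $\rho>0$. Then the graph is not strongly connected. Otherwise a closed walk of at most $2m$ arrows would pass through two indices realizing $\rho(t)$. By the definition of arrows, the sum of $\Gamma_{ij}(\tilde z(t))$ along it would be at least $-2c\rho^2/m$. But the $\lambda$'s cancel in this sum, and by the Cauchy–Schwarz inequality it is at most $-2c(2\rho)^2/(2m)=-4c\rho^2/m$.

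Hence there is a nonempty proper subset $S'\subset S$ that no arrow leaves. By (23),
$$\Gamma_{ij}(z(t))<0\qquad(i\in S',\ j\in S\setminus S'). \tag{24}$$
In particular, the two groups of points $Q_i(z(t))$, $i\in S'$, and $Q_j(z(t))$, $j\in S\setminus S'$, are disjoint. Since $Q$ has one-sided limits, it stays in one group on a one-sided neighborhood of each point. So it changes group only by isolated jumps. By (19) and (24), it cannot jump out of the first group. It therefore changes group at most once. On the resulting intervals (21) holds with $S'$ or with $S\setminus S'$, and the induction is complete.

Finally, since $h$ is definable, each arc splits into boundedly many pieces on which $h$ equals one branch.

**Lemma 3.** *Under (AN) there is $N_0=N_0(c,r_0)$ such that every triple $(u,x,\psi)$ as in (17) consists of at most $N_0$ arcs of the following kind. Each arc lies in one box of a fixed finite family, has duration at most $\ell_0$, is an integral curve of some $X_i$, and satisfies $h=h_j$ for some $j$.*

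*5.3. A Łojasiewicz inequality.* Fix $c>0$. Divide $T$ into intervals $T_k=[\tau_{k-1},\tau_k]$, $1\le k\le N$, of length $\ell$, and take $\alpha>0$. The numbers $\ell$ and $\alpha$ will be chosen small. For $a,p\in\mathbb R^n$ put
$$J_k(v;a,p)=\langle p,y(\tau_k)\rangle+\frac\alpha2|y(\tau_k)|^2+\int_{T_k}\big[g(y,t)+f(v,t)\big]dt,\qquad V_k(a,p)=\sup_vJ_k(v;a,p),$$
where $\dot y=Ay+B_v$ and $y(\tau_{k-1})=a$. This is a problem of type $(\mathcal P)$ satisfying (SC) with modulus $\alpha$. The function $V_k$ is locally Lipschitz.

The supremum is attained (cf. [18]). Take a maximizing sequence $v_j$ whose trajectories $y_j$ converge uniformly to some $\bar y$. Let $\Psi(y)$ be the convex, state-dependent part of $J_k$. Let $(v,y)$ solve the problem linearized at $\bar y$, by pointwise maximization. Then
$$J_k(v)\ge\Psi(\bar y)+\Psi'(\bar y)(y-\bar y)+\!\int_{T_k}\! f(v,t)dt\ge\Psi(\bar y)+\Psi'(\bar y)(y_j-\bar y)+\!\int_{T_k}\! f(v_j,t)dt\to V_k .$$

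Next, $V_k$ is definable on every compact box. For $(a,p)$ in such a box, Lemma 1 shows that all maximizers satisfy (17) with the constant $c_A\alpha/2$ and a common $r_0$. Consider all continuous chains on $T_k$ of at most $N_0$ arcs of the kind described in Lemma 3, with initial state $a$. They are parametrized by finitely many labels, the initial adjoint value and the break times.

Call a chain *feasible* if on each arc, at all but finitely many times, $h=h_j$ and $\nabla_ph$ exists and equals $b_i$. This condition is definable, because a definable subset of an interval is cofinite exactly when it is dense. Along a feasible chain, any measurable maximizer $v$ of $H$ has $B_v=b_i$ and $f(v,t)=h_j-\langle\psi,b_i\rangle$ almost everywhere. So the chain defines an admissible process. The value of $J_k$ on it is definable, since the integral of $g+h_j-\langle\psi,b_i\rangle$ along an arc is analytic in the initial point and the duration.

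Conversely, each maximizer of $J_k$ gives a chain by Lemma 3. This chain is feasible: as shown in 5.2, the maximizing value of $B$ is unique almost everywhere, so $\nabla_ph(\psi(t),t)=b(t)$ outside a definable null set, which is finite. Thus $V_k$ is the maximum of a definable function over a definable family, and it is definable.

It follows that, with $a_0=x_0$, the function
$$F(a_1,\dots,a_N,p_1,\dots,p_N)=\varphi(a_N)+\sum_{k=1}^N\Big[V_k(a_{k-1},p_k)-\langle p_k,a_k\rangle-\frac\alpha2|a_k|^2\Big]$$
is continuous and subanalytic on $\mathbb R^{2nN}$.

Let $u$ be $(c,\varepsilon)$-critical. Let $\zeta_u$ be the point with $a_k=x_u(\tau_k)$ and $p_k=\psi_u(\tau_k)-\alpha a_k$. All such points lie in a fixed compact box. If $v=u$ outside $T_k$, then formula (6) on $T_k$ and (8) give
$$\begin{aligned}J_k(v;a_{k-1},p_k)-J_k(u;a_{k-1},p_k)&=-D_u(v)+\frac\alpha2|x_v(\tau_k)-a_k|^2+\int_{T_k}d_g(x_v,x_u,t)\,dt\\&\le\varepsilon-\big(c-C(\alpha+\ell)\big)\|B_v-B_u\|_1^2,\end{aligned}$$
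where $C$ does not depend on $\alpha$ or $\ell$. Fix these so that $C(\alpha+\ell)\le c/2$. A maximizer $v_k$ of $J_k(\cdot\,;a_{k-1},p_k)$ then gains at most $\varepsilon$ over $u$, and
$$0\le F(\zeta_u)-J(u)\le N\varepsilon,\qquad\|B_{v_k}-B_u\|_{L_1(T_k)}^2\le2\varepsilon/c. \tag{25}$$
Let $y_k$ and $\psi_k$ be the state and adjoint of $v_k$ on $T_k$, so that $\psi_k(\tau_k)=p_k+\alpha y_k(\tau_k)$. By (25), they differ from $x_u$ and $\psi_u$ by at most $C\sqrt\varepsilon$.

Replace each $V_k$ in $F$ by $J_k(v_k;\cdot,\cdot)$. The result is a smooth minorant of $F$ that touches it at $\zeta_u$. At this point, its partial derivatives in $p_k$, in $a_k$ for $k<N$, and in $a_N$ are, respectively,
$$y_k(\tau_k)-a_k,\qquad\psi_{k+1}(\tau_k)-\psi_u(\tau_k),\qquad\nabla\varphi(a_N)-\psi_u(t_1)=0 .$$
Hence $F$ has a Fréchet subgradient of norm at most $C\sqrt\varepsilon$ at $\zeta_u$.

We now use the theorem of Bolte, Daniilidis and Lewis [19, Theorem 3.1]. For a continuous subanalytic function $F$ and a point $\bar\zeta$, there are $\theta\in(0,1)$ and $C$ such that $|F(\zeta)-F(\bar\zeta)|^\theta\le C|\xi|$ for all $\zeta$ near $\bar\zeta$ and all limiting (in particular, Fréchet) subgradients $\xi$ of $F$ at $\zeta$. The theorem is stated there for critical $\bar\zeta$; near other points the subgradients are bounded away from zero. By compactness, one exponent $\theta\in(1/2,1)$ and one $C$ serve for a whole level set of $F$ in our box. With $q=1/(2\theta)$ and (25), we arrive at the following.

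**Lemma 4.** *Assume (AN), and let $c>0$, $J_*\in\mathbb R$. There are $q\in(1/2,1)$ and $C,\varepsilon_0>0$ such that*
$$|J(u)-J_*|\le C\varepsilon^q$$
*for every $(c,\varepsilon)$-critical control $u$ with $\varepsilon\le\varepsilon_0$ and $|J(u)-J_*|\le\varepsilon_0$.*

*5.4. Convergence of the whole sequence.* Let $\delta_s=O(s^{-\beta})$ with $\beta>2$, and consider two cases.

(i) Condition (SC) holds, and for some $c_1>0$ the set $\mathcal N\cap[s,2s)$ has at least $c_1s/\log^2s$ elements for all large $s$.

(ii) Condition (LG) holds and $\mathcal N=\emptyset$.

In case (i) the tested iterates $u^k$ are $(c,C\gamma_k)$-critical by Theorem 1. In case (ii) all iterates are, by (9) and (12). Put
$$\bar\gamma_s=\sum_{k\ge s}\gamma_k=J_*-J(u^s)+2\sum_{k\ge s}\delta_k .$$
For large $s$, one of these iterates has $k\in[s,2s)$ and $\gamma_k\le C\bar\gamma_ss^{-1}\log^2s$. Lemma 4 gives
$$\bar\gamma_{2s}\le\bar\gamma_k\le C\big(\bar\gamma_ss^{-1}\log^2s\big)^q+Cs^{1-\beta}.$$
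Since $q>1/2$ and $\beta>2$, there is $\nu>0$ with $1+2\nu\le\beta-1$ and $1+2\nu<q(2+2\nu)$. The numbers $\pi_s=s^{1+2\nu}\bar\gamma_s$ then satisfy $\pi_{2s}\le C\pi_s^q+C$. As $q<1$, they are bounded along powers of two. By monotonicity, $\bar\gamma_s=O(s^{-1-2\nu})$. The Cauchy–Schwarz inequality on dyadic blocks yields
$$\sum_{k\ge s}\sqrt{\gamma_k}\le\sum_{j\ge0}\big(2^js\,\bar\gamma_{2^js}\big)^{1/2}=O(s^{-\nu}). \tag{26}$$

The function $d_g(\cdot,x,t)$ is nonnegative and has a locally bounded Hessian. Evaluating it after a short gradient step from $y$ shows that $|\nabla g(y,t)-\nabla g(x,t)|^2\le Cd_g(y,x,t)$ on bounded sets. The same holds for $\varphi$. By (4) and (12), $\|\psi^{s+1}-\psi^s\|_\infty\le C\sqrt{\gamma_s}$. So (26) gives $\|\psi^s-\psi_*\|_\infty=O(s^{-\nu})$ for some $\psi_*$.

The argument following (15) provides a $(c,0)$-critical control $u_*$ with $\psi_{u_*}=\psi_*$ and $J(u_*)=J_*$. For every $s$, tested or not, (8) and (15) give
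$$c\|B_{u^s}-B_{u_*}\|_1^2\le W_s+\|\psi^s-\psi_*\|_\infty\|B_{u^s}-B_{u_*}\|_1 .$$
Since $W_s\le\bar\gamma_s$, we get $\|B_{u^s}-B_{u_*}\|_1=O(s^{-\nu})$. If $B(\cdot,t)$ is injective on the compact set $U$, its inverse is continuous, so $u^s\to u_*$ in measure and hence in $L_1$. Applying Lemma 3 to $u_*$ completes the proof of the main result.

**Theorem 2.** *Let the standing assumptions of Section 2 and (AN) hold, and let $\delta_s=O(s^{-\beta})$ with $\beta>2$. Assume one of the following:*

(i) *$\varphi$ is strongly convex, and $|\mathcal N\cap[s,2s)|\ge c_1s/\log^2s$ for some $c_1>0$ and all large $s$;*

(ii) *(LG) holds and $\mathcal N=\emptyset$, so that the method is that of [1].*

*Then, for every initial control and all choices in Steps 2 and 3, there are a coercive extremal $u_*\in\mathcal U$ and a number $\nu>0$ such that*
$$\|x^s-x_{u_*}\|_{W^{1,1}}+\|\psi^s-\psi_{u_*}\|_\infty=O(s^{-\nu}),\qquad W_s+|J(u^s)-J(u_*)|=O(s^{-1-2\nu}).$$
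*The trajectory $x_{u_*}$ consists of finitely many analytic arcs. If $B(\cdot,t)$ is injective on $U$ for almost all $t$, then also $u^s\to u_*$ in $L_1$.*

The cost of the tests can be made asymptotically negligible. For $\mathcal N=\{\lfloor k\log^2k\rfloor:k\ge2\}$ and $\delta_s=(s+1)^{-3}$, the first $s$ iterations require $s+O(ns/\log s)$ linearized problems.

Moreover, $\sum|\eta_s|<\infty$ by (12) and (26). Hence in case (i) the sequence also obeys the rules of [1], with the summable tolerances $\delta_s+C|\eta_s|$. The tests thus select a convergent run of the original method.

**6. Test examples.** All iterates below are given explicitly. We take $T=[0,1]$, $\dot x=u$, $x(0)=0$ and $\varphi(x)=g(x,t)=|x|^2/2$, so the hypotheses of [1, Theorem 2] hold.

*Example 1: the tests cannot be omitted in case (i).* Let $n=1$, $U=\{-1,1\}$ and $f=0$. Then (SC) and (AN) hold. Let $u^s$ alternate between $1$ and $-1$ on intervals of length $2^{-s-2}$. Then $x^s(1)=0$ and $|x^s|,|\psi^s|\le2^{-s-2}$. So every control satisfies (10) with $\eta=0$ and $\delta_s=2^{-s}$, and $\{u^s\}$ is a run of the method with $\mathcal N=\emptyset$. The states tend uniformly to zero, which is not an admissible trajectory.

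In the next two examples we identify $\mathbb R^2$ with $\mathbb C$ and take
$$U=[-2,2]^2,\qquad f(u,t)=-k(t)f_0(u),\qquad k(t)=(3-t^2)/2 .$$
A constant control $u\equiv z$ gives $x_u=tz$ and $\psi_u=k(t)z$. Therefore
$$H(\psi_u(t),v,t)=k(t)\big(\langle z,v\rangle-f_0(v)\big). \tag{27}$$

*Example 2: $\beta=2$ is insufficient.* Let $f_0(u)=|u|^2/2$. Then (SC), (LG) and (AN) hold. By (27), the controls $u^s\equiv e^{i\log(s+1)}$ satisfy (10) with $\eta=0$ and $\delta_s=(s+1)^{-2}$, but $x^s(1)$ does not converge. Tests do not change this run. The inequality $|x(t)|^2\le t\int_0^t|u|^2$ gives $J\le0$, with equality for constant controls, so Step 3 selects $\eta_s=0$.

*Example 3: $C^\infty$ data are insufficient, even for exact steps.* We adapt the "Mexican hat" construction (see [20]). Put
$$Z(\xi)=(1+1/\xi)e^{i\xi},\qquad Y(\xi)=Z(\xi+e^{-\xi})-Z(\xi).$$
The function $Y$ and all its derivatives are $O(e^{-\xi})$. Consecutive turns of the spiral $Z$ are $2\pi/(\xi(\xi+2\pi))$ apart radially. Hence, for large $\xi$ and $|\rho|<\xi^{-2}$, the formula $z=Z(\xi)+\rho e^{i\xi}$ defines coordinates $(\xi,\rho)$ on a spiral strip. Their derivatives of each positive order with respect to $z$ are bounded.

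Let $\chi\in C_c^\infty(-1,1)$ equal $1$ near zero. Let $\chi_0$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[-1/2,\infty)$. For large $\xi_0$ set
$$\Theta(z)=\chi(\rho\xi^2)\,\chi_0(\xi-\xi_0)\Big(\rho\,\langle Y(\xi),e^{i\xi}\rangle-\int_\xi^\infty\langle Y,Z'\rangle\,d\xi'\Big)$$
on the strip, and $\Theta=0$ elsewhere. Each derivative of $\Theta$ is bounded by a constant times a power of $\xi$ times $e^{-\xi}$, while the distance to the unit circle is of order $1/\xi$. So $\Theta\in C^\infty(\mathbb R^2)$, and $\|\nabla^2\Theta\|\le1/2$ if $\xi_0$ is large. Differentiating in $\xi$ and $\rho$ gives $\nabla\Theta(Z(\xi))=Y(\xi)$ for $\xi\ge\xi_0$.

Let $f_0$ be the Legendre transform of $|z|^2/2+\Theta(z)$. It is $C^\infty$ and strongly convex, so (LG) holds. For $z=Z(\xi)$, $\xi\ge\xi_0$, the unique maximizer in (27) is $z+\nabla\Theta(z)=Z(\xi+e^{-\xi})$. Starting from $u^0\equiv Z(\xi_0)$, the method of [1] with exact steps therefore produces
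$$u^s\equiv Z(\xi_s),\qquad\xi_{s+1}=\xi_s+e^{-\xi_s}.$$
Here $\xi_s\to\infty$ and $\xi_{s+1}-\xi_s\to0$. Thus every point of the unit circle is a cluster point of $x^s(1)$, and $x^s=tZ(\xi_s)$ has no limit in $L_2$. Both conclusions of [1, Theorem 2] fail.

**7. Conclusion.** For a strongly convex terminal term, tests of the terminal adjoint value strengthen the asymptotic maximum principle of [1]: the tested iterates accumulate at admissible coercive extremals. Under (AN), such extremals have boundedly many switchings. This yields a Łojasiewicz inequality and, in the two cases of Theorem 2, convergence of the whole sequence. The examples show that the threshold $\beta>2$ is exact and that analyticity cannot be weakened to infinite smoothness.

The exponent $\nu$ is not given explicitly. Condition (AN) excludes some natural problems, for instance $\dot x=u$ with $U$ a disc and $f=0$. We also leave open whether the untested method with exact steps converges for all analytic bang-bang problems.
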